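# SMOOTHING SPLINES FOR AN UNKNOWN SYMMETRIC ERROR LAW, AND THE LIMITS OF CONVEX *M*-TYPE SMOOTHING

Claude

*Autonomous unpublished manuscript*

A function in a Sobolev ball is observed at equispaced knots with i.i.d. symmetric errors. We study the smoothest curve whose residuals pass a family of distribution-free tests of symmetry. This natural spline requires no loss function, scale estimate or smoothing parameter, and its order is chosen from the data, up to a fixed bound. For every symmetric error law, its worst case rate in $L^q$, $1\le q<2$, is at least as good as that of any $M$-type smoothing spline with a nonrandom convex loss and smoothing parameter, even when these are tailored to the law. Under two conditions on the law, which hold for all log-concave densities and all densities of finite Fisher information, it attains in $L^2$ the minimax rate for a known law, with no logarithmic factor. Finally, the classical rate $n^{-m/(2m+1)}$ is minimax if and only if the Fisher information is finite. This settles a conjecture of Cox (1983) for symmetric errors.

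**1. Introduction.** Suppose that

$$z_i=\theta(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad 1\le i\le n, \tag{1.1}$$

where the errors are independent copies of a variable $\varepsilon$ whose law $F$ is symmetric about 0. The law need not have a density or any moments. The function $\theta$ lies in a ball

$$\Theta(m,L)=\{\theta\in W_2^m[0,1]:\|\theta^{(m)}\|_2\le L\}.$$

The standard robust estimate, due to Huber (1979), is the $M$-type smoothing spline. For a convex $\rho:\mathbb R\to\mathbb R$, a constant $\lambda>0$ and an order $\mu$, it minimizes

$$n^{-1}\sum_{i=1}^n\rho(z_i-\xi(t_i))+\lambda\|\xi^{(\mu)}\|_2^2 . \tag{1.2}$$

Cox (1983) obtained the rate $n^{-m/(2m+1)}$ for smooth $\rho$ by linearizing (1.2). Preliminary scale estimates were treated by Cunningham, Eubank and Hsing (1991), and nonsmooth losses by Kalogridis (2020). Cox conjectured that no estimator improves on his rates, and he left open the choice of the scale, of $\lambda$ and of the order.

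With $\rho'=\tanh$, every symmetric law satisfies Cox's hypotheses. His conjecture thus concerns all such laws, and for some of them, such as the uniform, faster rates are known (Müller and Wefelmeyer, 2010). Three questions arise. For which laws is the conjecture true? How well can (1.2) do if $\rho$ is tailored to $F$? Can one do equally well without knowing $F$, $L$ or $m$?

We answer these with one construction. It has the form proposed by Reinsch (1967), for which Cox saw no statistical motivation: roughness is minimized subject to a constraint on the residuals. Our constraint asks that a large family of $M$-type estimating equations hold approximately, all at once. Call the resulting spline $\hat\theta$.

To describe its behavior, put

$$w(u)=\sup_\psi\frac{\{E\psi(\varepsilon+u)\}^2}{E\psi(\varepsilon+u)^2},\qquad r_n=\inf\{u>0:n(u/L)^{1/m}w(u)\ge1\}, \tag{1.3}$$

where $\psi$ runs over the bounded odd nondecreasing functions and $0/0=0$. Theorem 4.1 concerns *every* symmetric $F$. It shows that no spline (1.2) with nonrandom $\rho$ and $\lambda$ has a worst case error of smaller order than $r_n$, and that $\hat\theta$ has error $O_p(r_n)$ in $L^q$, $q<2$. The constants do not depend on $F$.

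The spline $\hat\theta$ can do much better than this. Let $F_u$ be the law of $\varepsilon+u$, and put

$$H(u)=\int(\sqrt{dF_u}-\sqrt{dF})^2,\qquad \Omega(u)=\sup_{|v|\le u}H(v),$$

$$\delta_n=\inf\{u>0:n(u/L)^{1/m}\Omega(u)\ge1\}. \tag{1.4}$$

Under two assumptions on $H$, Theorem 5.2 shows that $\delta_n$ is the minimax rate when $F$, $L$ and $m$ are known, and that $\hat\theta$ attains it in $L^2$. For example, let $F$ be an equal mixture of a uniform and a Cauchy law. Then $\hat\theta$ converges at the rate $n^{-m/(m+1)}$, while no spline (1.2) improves on $n^{-m/(2m+1)}$. Theorem 5.3 shows that Cox's conjecture, in the minimax sense of Stone (1982), holds for a symmetric law exactly when its Fisher information is finite. Whenever it fails, $\hat\theta$ is a counterexample. Derivatives are treated in Section 6.

The closest earlier work is as follows. Jirak, Meister and Reiss (2014) adapt to smoothness and to the error law without logarithmic loss, for one-sided errors that vary regularly at their endpoint. Baraud, Birgé and Sart (2017) select the error density from a given family and obtain optimal rates up to logarithms. Chichignoud and Lederer (2014) and Young, Shah and Samworth (2026) adapt local polynomial estimates to the errors within the classical rates. For a location parameter, adaptation to irregular symmetric laws was studied by Kao, Xu and Zhang (2024). Compton and Valiant (2025) reach the Hellinger rate up to logarithms for mixtures of symmetric log-concave laws, and Wang and Gao (2026) obtain instance-optimal rates for symmetric log-concave laws. Compton and Schramm (2026) treat linear regression.

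Several ideas are borrowed. Taking the smoothest function in a multiscale confidence set goes back to Nemirovskii (1985) and Davies, Kovac and Meise (2009). Rohde (2008) uses multiscale tests of symmetry, and Compton and Valiant invert tests of symmetry to estimate a location. Our choice of order is a relative of the method of Lepskii (1990). Lemma 2.3 is a finite difference version of the monotone score projection of Feng, Kao, Xu and Samworth (2024), used in the manner of the least favorable pairs of Huber (1965).

We do not treat asymmetric errors or irregular knots. For arbitrary symmetric $F$ and $q=2$, we obtain the upper bound in Theorem 4.1 only up to a power of $\log n$. The minimization that defines $\hat\theta$ is not convex, and no efficient algorithm is claimed.

**2. Definitions and basic results.** Fix a largest order $M$ and an exponent $q\in[1,2]$. Orders range over $1,\dots,M$, and error is measured by $\|\cdot\|_q$. Throughout, $n$ exceeds a constant depending on $M$.

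For $N\le n$ a power of 2, the intervals $((j-1)/N,j/N]$ are called *$N$-cells*. Each contains at least $n/(2N)$ knots. Let $\Psi_S$ be the class of continuous odd functions $\psi:\mathbb R\to[-1,1]$ that consist, on $[0,\infty)$, of at most $S$ polynomial pieces of degree at most 2. Write

$$\chi_\psi=\psi-\psi^2/2 .$$

Let $\mathscr C$ be the set of $\xi\in W_2^1$ such that

$$\sum_{t_i\in B}\chi_\psi(z_i-\xi(t_i))\le b\log(eN/b)+13S\log n \tag{2.1}$$

for every $N$, every union $B$ of $b\ge1$ $N$-cells, every $S\ge1$ and every $\psi\in\Psi_S$. Since $\Psi_S$ is invariant under changes of scale, no scale estimate is needed. Define $\hat\theta_m$ to be any minimizer of $\|\xi^{(m)}\|_2$ over $\mathscr C$.

PROPOSITION 2.1. *A minimizer $\hat\theta_m$ exists and is a natural spline of degree $2m-1$. For every symmetric $F$, $P(\theta\in\mathscr C)\ge1-1/n$.*

PROOF. The constraints define a closed set of vectors $(\xi(t_i))$, which contains $(z_i)$. By the minimum property of natural interpolating splines, it suffices to minimize over these splines. If a minimizing sequence were unbounded, a normalized subsequence would converge to a nonzero polynomial of degree less than $m$. For $m\le N<2m$ this polynomial has no zero in some $N$-cell. The residuals there tend to infinity with a common sign. Then (2.1) fails for one of the functions $\pm\max(-1,\min(x,1))$, a contradiction.

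For the second assertion, condition on the $|\varepsilon_i|$. After sorting, they can be split into $S$ consecutive groups in at most $(n+1)^S$ ways. On each group, the values of a quadratic bounded by 1 lie in the supremum norm unit ball of a space of dimension at most 3. Hence the vectors $(\psi(|\varepsilon_i|))$, $\psi\in\Psi_S$, have a $1/n$-net in $[-1,1]^n$ of size at most $(2n+1)^{4S}\le n^{8S}$. Passing to the net changes the left side of (2.1) by at most 2.

For independent random signs $\zeta_i$ we have $E\exp\sum(\zeta_ia_i-a_i^2/2)\le1$. There are at most $2n$ pairs $(N,b)$, and at most $(eN/b)^b$ sets $B$ for each. So the probability that $\theta$ violates (2.1) is at most $2ne^2\sum_{S\ge1}n^{-5S}\le1/n$. □

To choose the order, put for $h>0$

$$K_h(\xi)=\min_{1\le \mu\le M}h^\mu\|\xi^{(\mu)}\|_2,\qquad D(h)=\sup_{\xi,\xi'\in\mathscr C}\{\|\xi-\xi'\|_q-K_h(\xi)-K_h(\xi')\}_+ ,$$

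where $\|\xi^{(\mu)}\|_2=\infty$ if $\xi\notin W_2^\mu$. Let $\hat m$ minimize

$$R_m=\inf_{h>0}\{D(h)+h^m\|\hat\theta_m^{(m)}\|_2\},$$

and set $\hat\theta=\hat\theta_{\hat m}$. Only this last step depends on $q$.

PROPOSITION 2.2. *Let $\theta\in\mathscr C\cap\Theta(m,L)$. Suppose that for some $u,h>0$ and $A\ge1$,*

$$\|\xi-\theta\|_q\le A\{u+K_h(\xi)+K_h(\theta)\}\quad\text{for all }\xi\in\mathscr C. \tag{2.2}$$

*Then $\|\hat\theta_m-\theta\|_q$ and $\|\hat\theta-\theta\|_q$ are at most $6A^M(u+Lh^m)$.*

PROOF. Since $\|\hat\theta_m^{(m)}\|_2\le L$, the first bound is immediate. From (2.2) and $K_{Ah}\ge AK_h$ we get $D(Ah)\le2A(u+Lh^m)$. Therefore

$$R_{\hat m}\le R_m\le R:=D(Ah)+L(Ah)^m\le3A^M(u+Lh^m).$$

For any $h'>0$, the definition of $D$ at $\min(h',Ah)$ gives

$$\|\hat\theta-\theta\|_q\le D(h')+(h')^{\hat m}\|\hat\theta^{(\hat m)}\|_2+R.$$

Taking the infimum over $h'$ yields the bound $2R$. □

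The next lemma shows that $w$ measures all the information available to monotone statistics.

LEMMA 2.3. *The function $w$ is nondecreasing, and $0<w\le1$. For each $u>0$ the following hold.*

(a) *There is an odd nondecreasing $\psi_*$ with $|\psi_*|\le1$ such that $Z=\psi_*(\varepsilon+u)$ satisfies $EZ^2=w(u)$, and $EG(Z)=EZG(Z)$ for all bounded odd Borel functions $G$.*

(b) *If $T:\mathbb R^k\to\mathbb R$ is Borel and nondecreasing in each argument, then for every $x$,*

$$0\le P\{T(\varepsilon_1+u,\dots,\varepsilon_k+u)>x\}-P\{T(\varepsilon_1-u,\dots,\varepsilon_k-u)>x\}\le\{2kw(u)\}^{1/2}.$$

PROOF. Let $\nu=(F_u+F_{-u})/2$ and write $dF_{\pm u}=(1\pm r)\,d\nu$. The measure $\nu$ is symmetric, and $r$ is odd with $|r|\le1$. For odd $\psi$,

$$E\psi(\varepsilon+u)=\int\psi r\,d\nu,\qquad E\psi(\varepsilon+u)^2=\int\psi^2d\nu.$$

Let $\psi_*$ be the projection of $r$ in $L^2(\nu)$ onto the cone of nondecreasing functions. By uniqueness it may be taken odd. Since truncation at $\pm1$ cannot increase the distance to $r$, we have $|\psi_*|\le1$. Optimizing over multiples of $\psi$ shows that

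$$w(u)=2\sup_\psi E\chi_\psi(\varepsilon+u)=\int\psi_*^2\,d\nu ,$$

and the supremum may be restricted to $|\psi|\le1$. For such nondecreasing $\psi$, the function $\chi_\psi$ is nondecreasing. Hence so is $w$. The choice $\psi=\tanh$ in (1.3) gives $w>0$.

If $G$ is Lipschitz, then $\psi_*+\tau G(\psi_*)$ is nondecreasing for small $|\tau|$. Thus $\int G(\psi_*)(r-\psi_*)\,d\nu=0$. This identity extends to bounded Borel $G$, proving (a).

For bounded nondecreasing $\phi$ we have $\int\phi(r-\psi_*)\,d\nu\le0$. So the law $(1+\psi_*)\nu$ is stochastically larger than $F_u$, and $(1-\psi_*)\nu$ is stochastically smaller than $F_{-u}$. The Hellinger affinity of these two laws is $\int(1-\psi_*^2)^{1/2}d\nu\ge1-w(u)$. The total variation distance between their $k$-fold products is therefore at most $\{1-(1-w(u))^{2k}\}^{1/2}$, which proves (b). □

**3. Approximation theorems.** We now show that every smooth member of $\mathscr C$ approximates $\theta$, in the sense of (2.2). Write $\Delta=\theta-\xi$, so that the residuals are $\varepsilon_i+\Delta(t_i)$. All the events constructed below depend on the errors only.

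Let $\mathscr V$ be a set of finite sequences. We say that $\psi$ *detects $\mathscr V$ with strength* $\sigma>0$ if, for some $\gamma\in(0,1]$ and all $k\ge1$,

$$E\exp\Big\{-\gamma\inf_{v\in\mathscr V\cap\mathbb R^k}\sum_{i=1}^k\chi_\psi(\varepsilon_i+v_i)\Big\}\le2e^{-k\sigma}. \tag{3.1}$$

Since $\chi_\psi\le1/2$, a strength is at most $1/2$. A cell is *of type* $\mathscr V$ if the sequence of values of $\Delta$, or of $-\Delta$, at its knots belongs to $\mathscr V$.

LEMMA 3.1. *Suppose $\psi\in\Psi_S$ detects $\mathscr V$ with strength $\sigma$. With probability at least $1-4n^{-3}$, for all $\xi\in\mathscr C$ and all $N$, the proportion of $N$-cells of type $\mathscr V$ is at most*

$$11\exp\Big(-\frac{n\sigma}{8N}\Big)+\frac{136\,S\log n}{n\sigma}\,1\Big\{\frac{n\sigma}{N}<68\,S\log n\Big\}. \tag{3.2}$$

PROOF. For a cell $I$, let $Z_I$ be the infimum in (3.1) formed from the errors in $I$. Suppose $\Delta$ belongs to $\mathscr V$ on $b$ cells and $\xi\in\mathscr C$. Then the sum of the corresponding $Z_I$ is at most the right side of (2.1). By independence and Markov's inequality, the probability that this happens for some set of $b$ cells is at most

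$$\exp\{2b\log(2eN/b)+13S\log n-bn\sigma/(2N)\}.$$

This is at most $n^{-4}$ when $b/N$ is at least both $2e\exp\{-n\sigma/(8N)\}$ and $68S\log n/(n\sigma)$. Sum over the pairs $(N,b)$, and treat $-\Delta$ in the same way using $-\psi$. The indicator in (3.2) may be inserted because $b$ is an integer. □

Two kinds of sets $\mathscr V$ will be used. The first is a half-line. The second is

$$\mathscr V(s,\eta)=\Big\{v:|v_1-s|+\sum_i|v_{i+1}-v_i|\le\eta s\Big\}.$$

LEMMA 3.2. *There are absolute constants $C_0,c_0>0$ with the following properties.*

(a) *If $w(u)\ge1/n$, then some $\psi\in\Psi_S$ with $S\le C_0\log n$ detects $\{v:\min v_i\ge2u\}$ with strength $w(u)/288$.*

(b) *Let $\psi\in\Psi_S$ be continuously differentiable, let $a=\eta s$, and put*

$$J(x)=\sup_{|v-s|\le a}\{|\chi_\psi(x+v)|+a|\chi_\psi'(x+v)|\}.$$

*Suppose that $J\le14$, that $EJ(\varepsilon)^2\le250V$, and that $E\chi_\psi(\varepsilon+v)\ge V/6$ for $|v-s|\le a$. Then $\psi$ detects $\mathscr V(s,\eta)$ with strength $c_0V$.*

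PROOF. (a) Obtain $\phi$ from $\psi_*$ by rounding its modulus down to a power of 2, and setting $\phi=0$ where $|\psi_*|<1/n$. This is an odd nondecreasing step function with $O(\log n)$ steps, and

$$V:=E\phi(\varepsilon+u)^2\ge\{w(u)-n^{-2}\}/4\ge w(u)/8.$$

Lemma 2.3(a) gives $E\phi(\varepsilon+u)\ge V$. Hence $X=\chi_\phi(\varepsilon+u)$ satisfies $EX\ge V/2$, $EX^2\le9V/4$ and $|X|\le3/2$. It follows that $Ee^{-X/9}\le1-V/36$.

Let $\psi$ be the convolution of $\phi$ with the uniform density on $[-u,u]$. Then $\chi_\psi(x+v)\ge\chi_\phi(x+u)$ for $v\ge2u$, and (3.1) follows.

(b) The infimum in (3.1) is at least $kV/6-U$, where

$$U=\sup_v\sum\{E\chi_\psi(\varepsilon_i+v_i)-\chi_\psi(\varepsilon_i+v_i)\}.$$

Symmetrization with random signs $\zeta_i$ gives

$$Ee^{\gamma U}\le E\exp\Big\{2\gamma\sup_v\sum\zeta_i\chi_\psi(\varepsilon_i+v_i)\Big\}.$$

Condition on the errors, write $J_i=J(\varepsilon_i)$, and separate the terms $\zeta_i\chi_\psi(\varepsilon_i+s)$ from the increments by the Cauchy–Schwarz inequality. The first of the two resulting expectations is at most $\exp(8\gamma^2\sum J_i^2)$.

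For the second, use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). It states that $E\Phi(\frac12\sup_x|\sum\zeta_i\phi_i(x_i)|)\le E\Phi(\sup_x|\sum\zeta_ix_i|)$ for convex increasing $\Phi$ and 1-Lipschitz $\phi_i$ vanishing at 0. Together with summation by parts and Lévy's inequality, it bounds the second expectation by

$$E_\zeta\exp\Big\{8\gamma\sup_v\Big|\sum\zeta_iJ_i\frac{v_i-s}{a}\Big|\Big\}\le E_\zeta\exp\Big\{8\gamma\max_j\Big|\sum_{i\ge j}\zeta_iJ_i\Big|\Big\}\le4\exp\Big(32\gamma^2\sum J_i^2\Big).$$

For $\gamma=10^{-5}$ we conclude that

$$Ee^{\gamma U}\le2E\exp\Big(20\gamma^2\sum J_i^2\Big)\le2\exp(10^4\gamma^2kV).$$

This proves (3.1) with $c_0=\gamma/6-10^4\gamma^2>0$. □

The first approximation theorem requires nothing of $F$ beyond symmetry.

THEOREM 3.3. *Let $q<2$ and $\kappa>0$. There are constants $A$ and $n_0$, depending only on $q$, $\kappa$ and $M$, with the following property. If $n\ge n_0$, $u>0$ and $n^\kappa\le N\le nw(u)$, then (2.2) holds with $h=1/N$, with probability at least $1-4n^{-3}$.*

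PROOF. Call a cell bad if $|\Delta|>2u$ throughout it. On a bad cell $\Delta$ has constant sign. By Lemmas 3.1 and 3.2(a), with the stated probability the proportion $\pi_j$ of bad $2^{-j}N$-cells satisfies

$$\pi_j\le11\exp(-c2^j)+CN^{-1}(\log n)^2\,1\{2^j\le C(\log n)^2\} \tag{3.3}$$

for all $\xi\in\mathscr C$, with absolute constants $c$ and $C$. In particular, there is a $j_*$ with $2^{j_*}=O((\log n)^2)$ for which $\pi_{j_*}<1/n$, and hence $\pi_{j_*}=0$.

Let $Q\in[2M,4M)$ be a power of 2. For large $n$ we have $Q2^{j_*}h\le1$. Call a dyadic interval $I$ of length $Q2^jh$ good if none of its $Q$ cells of length $2^jh$ is bad. A good interval contains $M$ points, at mutual distances at least $|I|/Q$, at which $|\Delta|\le2u$. Lagrange interpolation at these points gives

$$\sup_I|\Delta|\le C(u+e_I),$$

where $e_I$ is the uniform distance on $I$ from $\Delta$ to the polynomials of degree less than $M$.

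By Taylor's formula, this distance for a function $g\in W_2^\mu$ is at most $|I|^{\mu-1/2}\|g^{(\mu)}\|_{L^2(I)}$. So the step function $e^{(j)}$ that equals $e_I$ on each dyadic interval of length $Q2^jh$ satisfies

$$\|e^{(j)}\|_2\le(Q2^j)^M\{K_h(\xi)+K_h(\theta)\}.$$

Let $U_j$ be the set of points whose smallest good interval has index $j$. The sets $U_0,\dots,U_{j_*}$ partition $(0,1]$, and $|U_j|\le Q\pi_{j-1}$ for $j\ge1$. Hölder's inequality gives

$$\|\Delta\|_q\le Cu+C\{K_h(\xi)+K_h(\theta)\}\sum_{j\le j_*}2^{jM}|U_j|^{1/q-1/2}. \tag{3.4}$$

The sum is bounded, by (3.3) and $N\ge n^\kappa$. □

The second theorem covers $q=2$ and allows nonmonotone $\psi$.

THEOREM 3.4. *Fix $F$, positive constants $\kappa,\beta,s_0$, and $\eta\in(0,1/4]$. Let $u$, $N$ and $S$ vary with $n$ so that $n^{-1/\kappa}\le u\le n^{-\kappa}$, $N\ge n^\kappa$ and $S=n^{o(1)}$. Suppose that for every $s\in[u,s_0]$, some member of $\Psi_S$ detects $\mathscr V(s,\eta)$ with strength*

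$$\sigma(s)\ge(N/n)(s/u)^\beta. \tag{3.5}$$

*Then, with probability tending to 1, (2.2) holds for all $q\le2$, with $h=1/N$ and with $A$ depending only on $\beta$, $\eta$ and $M$.*

PROOF. Taking $s=s_0$ in (3.5) shows that $n/N$ exceeds a positive power of $n$. Since $w(s_0/4)>0$, Lemmas 3.1 and 3.2(a) show that, with probability tending to 1, no $N$-cell has $|\Delta|\ge s_0/2$ throughout. Apply Lemma 3.1 also to $\mathscr V(s_j,\eta)$ for the $O(\log n)$ levels $s_j=u(1+\eta/4)^j\le s_0$.

For a cell $I$, let $a_I$ be the value of $|\Delta|$ at its first knot, and let $o_I=\int_I|\Delta'|$. If $a_I<u$ or $o_I>\eta a_I/2$, then

$$\sup_I|\Delta|\le u+(1+2/\eta)o_I.$$

Otherwise $a_I<s_0$ by the preceding paragraph, so that $s_j\le a_I<s_j(1+\eta/4)$ for one of our levels. The cell is then of type $\mathscr V(s_j,\eta)$, and $\sup_I|\Delta|\le2s_j$. Since $\sum_Iho_I^2\le h^2\|\Delta'\|_2^2$, we obtain from (3.2)

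$$\|\Delta\|_2^2\le Cu^2+Ch^2\|\Delta'\|_2^2+C\sum_js_j^2\Big[e^{-(s_j/u)^\beta/8}+\frac{S\log n}{N}1\{(s_j/u)^\beta<68S\log n\}\Big].$$

The exponential terms contribute at most $Cu^2$, and the others $u^2n^{o(1)}/N=o(u^2)$. Thus

$$\|\Delta\|_2\le C(u+h\|\Delta'\|_2). \tag{3.6}$$

Let $Q$ be a fixed power of 2. On each dyadic interval of length $Qh$, subtract from $\xi$ and $\theta$ their Taylor polynomials of degree $\mu-1$, where in each case $\mu$ attains the minimum in $K_h$. Equivalence of norms on the polynomials of degree less than $M$ gives

$$Qh\|\Delta'\|_2\le C_M\big[\|\Delta\|_2+Q^M\{K_h(\xi)+K_h(\theta)\}\big].$$

Insert this in (3.6), with $Q$ large enough to absorb the term in $\|\Delta\|_2$. □

**4. Comparison with $M$-type smoothing splines.** Recall $r_n$ from (1.3). Because $w$ is nondecreasing,

$$n(u/L)^{1/m}w(u)\ \begin{cases}\ge(u/2r_n)^{1/m}&\text{if }u\ge2r_n,\\ \le(2u/r_n)^{1/m}&\text{if }u\le r_n/2.\end{cases} \tag{4.1}$$

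Since $w\le1$, we have $r_n\ge Ln^{-m}$. For fixed $F$, the choice $\psi=\tanh$ gives $w(u)\ge cu^2$ for small $u$, so that $r_n=O(n^{-m/(2m+1)})$. The condition on $r_n$ below, with $\kappa=1/4$, therefore holds eventually for every fixed $F$ and $L$.

THEOREM 4.1. *Let $q<2$ and $\kappa>0$. There are positive constants $c$, $C$ and $n_0$, depending only on $q$, $\kappa$ and $M$, with the following property. Let $n\ge n_0$, let $F$ be any symmetric law, and let $m\le M$ and $L>0$ be such that $r_n\le Ln^{-\kappa}$.*

(a) *For every $\theta\in\Theta(m,L)$,*

$$P(\|\hat\theta-\theta\|_q\le Cr_n)\ge1-2/n.$$

(b) *Let $\tilde\theta$ minimize (1.2), where $\rho$ is any convex function, $\lambda>0$ and $\mu\le M$. These may depend on $n$, $F$, $m$ and $L$, but not on the data. Then*

$$\sup_{\theta\in\Theta(m,L)}P(\|\tilde\theta-\theta\|_1\ge cr_n)\ge c.$$

REMARK. In this generality $\tilde\theta$ cannot be linearized. The proof of (b) instead shows that an accurate spline would yield a monotone test contradicting Lemma 2.3(b).

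PROOF. For (a), take $u=2r_n$ and $N\le(L/u)^{1/m}<2N$. Then $n^{\kappa/M}/4\le N\le nw(u)$ and $LN^{-m}\le2^mu$. Apply Theorem 3.3 and Propositions 2.1 and 2.2.

Suppose that (b) fails for every $c$. Then there is a sequence of choices of $(n,F,L,\rho,\lambda)$, with $m$ and $\mu$ fixed, along which $\|\tilde\theta-\theta\|_1/r_n\to0$ in probability, uniformly over $\Theta(m,L)$. All limits below refer to this sequence.

The two functions $\pm L(\pi n)^{-m}\sin(\pi nt)$ produce the same data, so $r_n/(Ln^{-m})\to\infty$. Choose $u$ with $u/r_n\to0$ so slowly that

$$\|\tilde\theta-\theta\|_1/u\to0\ \text{ uniformly in probability},\qquad k:=n(u/L)^{1/m}\to\infty. \tag{4.2}$$

Then $k/n\to0$, and $kw(u)\to0$ by (4.1).

*Step 1: choice of a scale.* Let $\psi$ be the right derivative of $\rho$. For real $\ell>0$ put

$$a_\ell=\frac{(\ell/n)^{2\mu-1}}{2n\lambda u},\qquad X_i=a_\ell\psi(\varepsilon_i-u),\qquad Y_i=a_\ell\psi(\varepsilon_i+u).$$

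Let a bar denote truncation to $[-1,1]$, that is, $\bar x=\max(-1,\min(x,1))$. The function

$$\Gamma(\ell)=\ell\,(E\bar X_1^2+E\bar Y_1^2+|E\bar X_1|+|E\bar Y_1|)$$

is continuous, and $\Gamma(2)\le8$. If $\Gamma(k)\le8$, take $\ell=k$ (Case I). Otherwise take $\ell\in[2,k)$ with $\Gamma(\ell)=8$ (Case II). We may assume that the same case occurs throughout the sequence.

We use the regression function $\theta_0=0$ in both cases. In Case I we also use $\theta_1(t)=u\sin(nt/k)$, which belongs to $\Theta(m,L)$.

Divide $[0,1]$ into windows of length $2\pi\ell/n$, discarding the remainder. On a window, use the coordinate $x=nt/\ell-2\pi j\in[0,2\pi]$, and put $y=\tilde\theta/u$ and $d=(\tilde\theta-\theta)/u$. By concavity, the average over the windows of $E\min(1,\int|d|\,dx)$ is at most $E\min(1,4\pi\|\tilde\theta-\theta\|_1/u)$. By (4.2), we can therefore choose a nonrandom window on which

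$$\int_0^{2\pi}|d(x)|\,dx\to0\quad\text{in probability} \tag{4.3}$$

for each regression function in use. The window contains at most $7\ell$ knots $x_i$, spaced $1/\ell$ apart.

The variational equation of (1.2) reads, in the sense of distributions,

$$(-1)^\mu y^{(2\mu)}=\sum_ip_i\delta_{x_i},\qquad p_i\in a_\ell\,\partial\rho(\varepsilon_i-u\,d(x_i)). \tag{4.4}$$

In particular, $X_i\le p_i\le Y_i$ whenever $|d(x_i)|<1$.

*Step 2: exclusion of spikes.* We claim that, with probability tending to 1, $|d|<1$ at all knots in $[1/2,3]$.

Fix a small $\tau>0$. Call a knot exceptional if $|X_i|>1$ or $|Y_i|>1$. This has probability at most $8/\ell$. So with probability $1-O(\tau)$, no two exceptional knots in the window are within $2\tau$ of each other. Moreover, by $\Gamma(\ell)\le8$ and Kolmogorov's inequality, with probability $1-O(\tau)$ every sum of the $\bar X_i$ or of the $\bar Y_i$ over consecutive knots of the window is at most $\tau^{-1/2}$ in modulus.

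Suppose both events occur, and that $|d(x_*)|\ge1$ at a knot $x_*\in[1/2,3]$. One of the two open intervals of length $\tau$ adjoining $x_*$ contains no exceptional knot. Cut this interval at the knots where $|d|\ge1$. Every piece then has an endpoint at which $|d|\ge1$.

At the knots interior to a piece we have $\bar X_i\le p_i\le\bar Y_i$. By (4.4), $y^{(2\mu-1)}$ varies by at most $\tau^{-1/2}$ on the piece. Since $y-d$ is $0$ or $\sin x$, it follows that $d$ is within $2\tau^{1/2}$ of a polynomial of degree at most $2\mu-1$ there. The mean modulus of such a polynomial over an interval is at least $c_\mu$ times its maximum modulus, for a constant $c_\mu>0$.

For small $\tau$, the mean of $|d|$ on each piece is therefore at least $c_\mu/2$, and so $\int|d|\ge c_\mu\tau/2$. By (4.3), this has probability tending to 0. As $\tau$ was arbitrary, the claim follows.

*Step 3: a monotone statistic.* Fix a smooth $g$ supported in $[1/2,3]$, with $0\le g\le1$ and $g=1$ on $[1,2]$. Write $g_i=g(x_i)$. By Step 2 and (4.4), with probability tending to 1,

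$$\sum g_iX_i\le(-1)^\mu\int y\,g^{(2\mu)}dx\le\sum g_iY_i. \tag{4.5}$$

For $\theta_0$ the middle term tends to 0 in probability, by (4.3). By Lemma 2.3(b), the distribution functions of the two outer terms differ by at most $\{14kw(u)\}^{1/2}\to0$. Consequently

$$\sum g_iX_i\to0\quad\text{and}\quad\sum g_iY_i\to0\quad\text{in probability}. \tag{4.6}$$

In Case I, the middle term of (4.5) for $\theta_1$ tends to $\int g(x)\sin x\,dx>0$. The outer terms do not depend on $\theta$, so this contradicts (4.6).

In Case II we show that (4.6) forces $\Gamma(\ell)\to0$. At least $\ell/2$ of the $g_i$ equal 1. So the characteristic function $\varphi$ of $X_1$ satisfies $\ell(1-|\varphi|^2)\to0$ uniformly on $[0,1]$. Integration gives $\ell E\min\{(X_1-X_2)^2,1\}\to0$. Hence there are constants $b$ with

$$\ell E\min\{(X_1-b)^2,1\}\to0.$$

Let $b'=E\overline{X_1-b}$, so that $\ell b'^2\to0$. By truncation and Chebyshev's inequality, $\sum g_i(X_i-b-b')\to0$ in probability. Comparison with (4.6) gives $\ell(b+b')\to0$. Hence $\ell b^2\to0$, and so $\ell E\bar X_1^2\to0$. We may now repeat the argument with $b=0$, which gives $\ell E\bar X_1\to0$.

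The same reasoning applies to $Y_1$. This contradicts $\Gamma(\ell)=8$. □

REMARK. For $q=2$, the sum in (3.4) is $O((\log n)^{2M})$. Part (a) then holds with $C$ replaced by a power of $\log n$.

**5. Optimal rates of convergence.** In this section $F$, $L$ and $m\le M$ are fixed, and $q$ may equal 2. The relations (4.1) also hold with $(\Omega,\delta_n)$ in place of $(w,r_n)$. Since $\Omega^{1/2}$ is subadditive, $cu^2\le\Omega(u)\le2$ for small $u$. Thus

$$L(2n)^{-m}\le\delta_n=O(n^{-m/(2m+1)}). \tag{5.1}$$

We first record a lower bound of standard type.

LEMMA 5.1. *Suppose that $H(u)\to0$ as $u\to0$, and let $0\le p<m$. There is a $c>0$, depending only on $m$, such that for large $n$ every estimator $T$ satisfies*

$$\sup_{\theta\in\Theta(m,L)}P\big(\|T-\theta^{(p)}\|_1\ge cL^{p/m}\delta_n^{1-p/m}\big)\ge c.$$

PROOF. Take $u=\delta_n/(2\cdot4^m)$ and $N=\lfloor(L/u)^{1/m}\rfloor$. Let $g\ne0$ be smooth and supported in $(0,1)$, with $|g|\le1$ and $\|g^{(m)}\|_2\le1$. The functions

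$$u\sum_{j=0}^{N-1}\omega_jg(Nt-j),\qquad\omega\in\{0,1\}^N,$$

lie in $\Theta(m,L)$. By (4.1), changing one $\omega_j$ changes the law of the data by at most $(n/N+1)\Omega(u)\le1/2+o(1)$ in squared Hellinger distance.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimate of $\omega$ has worst case expected Hamming error at least $c'N$, for an absolute $c'>0$. That error therefore exceeds $c'N/2$ with probability at least $c'/2$. Decode $\omega$ from $T$ by minimum $L^1$ distance on each of the $N$ intervals. Each wrong coordinate contributes at least $uN^{p-1}\|g^{(p)}\|_1/2$ to $\|T-\theta^{(p)}\|_1$. □

The matching upper bound uses the following assumptions.

ASSUMPTION 1. There are $\beta,C_1,u_0>0$ such that $H(v)\le C_1(v/u)^\beta H(u)$ for $0<v\le u\le u_0$.

ASSUMPTION 2. There is a $c_1>0$ such that, as $u\to0$, the line can be partitioned into $u^{-o(1)}$ intervals $I$ with

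$$\sum_I\{F_u(I)^{1/2}-F(I)^{1/2}\}^2\ge c_1H(u).$$

THEOREM 5.2. *Let $F$ be symmetric and satisfy Assumptions 1 and 2. There is a $C$, depending only on $F$ and $M$, such that*

$$\sup_{\theta\in\Theta(m,L)}P(\|\hat\theta-\theta\|_q>C\delta_n)\to0,$$

*and likewise for $\hat\theta_m$. The rate $\delta_n$ is minimax even when $F$, $m$ and $L$ are known.*

PROOF. Only the upper bound remains. For small $s$, translate the partition of Assumption 2 for $u=2s$ so that it compares $F_s$ with $F_{-s}$. Refine it so that it is symmetric about 0. On each of its intervals put

$$\phi=\frac{F_s(I)-F_{-s}(I)}{F_s(I)+F_{-s}(I)}.$$

Then $\phi$ is odd, $|\phi|\le1$, and by symmetry

$$V:=E\phi(\varepsilon+s)=E\phi(\varepsilon+s)^2=\frac12\sum_I\frac{\{F_s(I)-F_{-s}(I)\}^2}{F_s(I)+F_{-s}(I)}\ge\frac{c_1}2H(2s).$$

Choose $\eta\le1/4$ with $C_1\eta^\beta\le c_1/200$, and let $a=\eta s$. If $|v-s|\le2a$, then $H(v-s)\le V/100$. The triangle and Cauchy–Schwarz inequalities then give

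$$E\phi(\varepsilon+v)^2\le1.21V,\qquad|E\phi(\varepsilon+v)-V|\le0.21V.$$

Hence $E\chi_\phi(\varepsilon+v)\ge V/6$ for these $v$.

Let $\psi$ be the convolution of $\phi$ with the triangular density on $[-a,a]$. It is continuously differentiable and lies in $\Psi_S$ with $S=s^{-o(1)}$. By Jensen's inequality, $E\chi_\psi(\varepsilon+v)\ge V/6$ for $|v-s|\le a$. Since $|\chi_\psi|\le\frac32|\psi|$ and $|\chi_\psi'|\le2|\psi'|$, we have

$$J(x)\le\frac{14}{4a}\int_{-2a}^{2a}|\phi(x+s+t)|\,dt.$$

Thus $J\le14$ and $EJ(\varepsilon)^2\le250V$. By Lemma 3.2(b) and Assumption 1, $\psi$ detects $\mathscr V(s,\eta)$ with strength

$$c_0V\ge c(s/u)^\beta\Omega(u)\quad\text{for every }u\le s.$$

Take $u$ to be a large multiple of $\delta_n$, and $N\le(L/u)^{1/m}<2N$. Then (3.5) follows from (4.1), and the other conditions of Theorem 3.4 follow from (5.1). Propositions 2.1 and 2.2 complete the proof. □

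REMARKS. (1) Assumption 1 holds whenever $H(u)\asymp u^\alpha$ with $\alpha>0$. In that case $\delta_n\asymp n^{-m/(\alpha m+1)}$.

(2) If $F$ has finite Fisher information, then $H(u)\asymp u^2$. Assumption 2 holds with two intervals, separated at a point where the density is positive.

(3) Suppose $F$ has a density $f$ and satisfies Assumption 1. Suppose also that for small $u$ the ratio $r=(f_u-f)/(f_u+f)$, where $f_u=f(\cdot-u)$, has a bounded number of monotone pieces. Then Assumption 2 holds. Indeed, the set $\{|r|\ge u^2\}$ splits into $O(\log(1/u))$ intervals on which $r$ has constant sign and varies by at most a factor of 2. Each of these retains a fixed fraction of its contribution to $H(u)$. The rest of the line contributes $O(u^4)=o(H(u))$.

(4) Every log-concave density satisfies both assumptions. The affinity $1-H(u)/2$ is a convolution of log-concave functions, and so is log-concave in $u$. This gives Assumption 1 with $\beta=1$. The likelihood ratio is monotone, so Remark 3 applies.

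(5) Suppose $f^{1/2}$ has a finite, positive number of jumps, and is absolutely continuous with a square integrable derivative between them. Then $H(u)\asymp u$. Assumption 2 holds with three intervals, the middle one having length $u$ and adjoining a jump. Thus $\delta_n\asymp n^{-m/(m+1)}$.

(6) Remark 5 covers the equal mixture of the uniform law on $[-1,1]$ and the Cauchy law. For this mixture, let $\psi$ be odd and nondecreasing, and let $u\le1$. The uniform component contributes at most $u\psi(2)$ to $E\psi(\varepsilon+u)$, and the Cauchy component at most $CuE|\psi(\varepsilon+u)|$. Since $\psi(2)^2P(\varepsilon>2)\le E\psi(\varepsilon+u)^2$, we get $w(u)\le Cu^2$. Hence $r_n\asymp n^{-m/(2m+1)}$, and by Theorem 4.1(b) every spline (1.2) is slower than $\hat\theta$ by a power of $n$.

We return to an arbitrary symmetric law. Following Huber (1981, Section 4.4), let $I(F)$ be the supremum of $\{E\psi'(\varepsilon)\}^2/E\psi(\varepsilon)^2$ over compactly supported $C^1$ functions with $E\psi(\varepsilon)^2>0$. By his Theorem 4.2, $I(F)$ is finite exactly when $F$ has an absolutely continuous density with $\int(f')^2/f<\infty$, and it then equals this integral.

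THEOREM 5.3. *Let $F$ be any symmetric law. For every $0<B<I(F)$,*

$$\sup_{\theta\in\Theta(m,L)}P\big\{\|\hat\theta-\theta\|_q>CL^{1/(2m+1)}(nB)^{-m/(2m+1)}\big\}\to0, \tag{5.2}$$

*and likewise for $\hat\theta_m$, where $C$ depends only on $M$. Consequently, $n^{-m/(2m+1)}$ is the minimax rate if and only if $I(F)<\infty$. If $I(F)=\infty$, then $\|\hat\theta-\theta\|_q=o_p(n^{-m/(2m+1)})$ uniformly over $\Theta(m,L)$.*

PROOF. Choose $\psi_0$ with $(E\psi_0')^2>BE\psi_0^2$. By symmetry, passing to the odd part preserves this inequality. So does replacing $\psi_0'$ by a close, compactly supported, even, piecewise linear approximation. After multiplication by a constant, $\psi_0$ is bounded, odd, $C^1$ and piecewise quadratic, with $E\psi_0'=B$ and $E\psi_0^2<B$.

Take $\psi=s\psi_0$ and $\eta=1/4$. As $s\to0$, uniformly for $|v-s|\le s/4$,

$$E\chi_\psi(\varepsilon+v)\ge\tfrac34Bs^2-\tfrac12Bs^2-o(s^2),\qquad J(x)\le\tfrac32s|\psi_0(x)|+O(s^2).$$

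For small $s$, Lemma 3.2(b) therefore applies with $V=Bs^2$ and a fixed $S$. Define $u$ by $c_0nBu^2=(L/u)^{1/m}$, and take $N\le(L/u)^{1/m}<2N$. Then (3.5) holds with $\beta=2$. Theorem 3.4 and Propositions 2.1 and 2.2 give (5.2).

If $I(F)=\infty$, then $B$ is arbitrary. If $I(F)<\infty$, then $H(u)\le I(F)u^2/4$, and Lemma 5.1 supplies the matching lower bound. □

**6. Estimates of derivatives.** Since $\hat\theta_m$ is no rougher than $\theta$ whenever $\theta\in\mathscr C$, its derivatives need no separate probabilistic analysis.

COROLLARY 6.1. *Let $F$ be symmetric and $1\le p<m$.*

(a) *Under Assumptions 1 and 2, $\|\hat\theta_m^{(p)}-\theta^{(p)}\|_2=O_p(L^{p/m}\delta_n^{1-p/m})$ uniformly over $\Theta(m,L)$, and this rate is minimax.*

(b) *Without these assumptions, $n^{-(m-p)/(2m+1)}$ is the minimax rate for $\theta^{(p)}$ if and only if $I(F)<\infty$.*

PROOF. If $\theta\in\mathscr C$, then $\Delta=\theta-\hat\theta_m$ satisfies $\|\Delta^{(m)}\|_2\le2L$. Use the interpolation inequality

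$$\|\Delta^{(p)}\|_2\le C\big(\|\Delta\|_2+\|\Delta\|_2^{1-p/m}\|\Delta^{(m)}\|_2^{p/m}\big)$$

together with Theorems 5.2 and 5.3 for $q=2$. The lower bounds follow from Lemma 5.1. □
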